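# Under the Classical Semantics, Temporal Ontology-Mediated Queries Can Need Doubly Exponential Characterisations

Claude

*Autonomous unpublished manuscript*

## Abstract

The known transfer theorems for the unique characterisability of temporal ontology-mediated queries use an epistemic semantics. For non-Horn ontologies, this differs from the classical certain-answer semantics. We show that the difference costs an exponential. With respect to the single axiom $A\sqsubseteq T\sqcup F$, some path until-queries over $\mathcal{EL}$-concepts need classical characterisations of doubly exponential size. For satisfiable path until-queries over $\mathcal{ELI}$-concepts and $\mathcal{ALCHI}$-ontologies, this size always suffices, while exponential size suffices epistemically. We also give a safe query and a peerless query that meet the hypotheses of the two transfer theorems but have no finite classical characterisation. The first uses a propositional ontology, the second a first-order one.

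## 1. Introduction

A unique characterisation of a query is a finite set of labelled data examples that no inequivalent query from a given class fits. Its size bounds from below the cost of learning the query with membership queries. Characterisations have been studied for conjunctive queries (CQs) [4], for ontology-mediated queries [5], and for temporal queries [3]. Jung, Ryzhikov, Wolter and Zakharyaschev [1, 2] joined the last two lines by proving two transfer theorems. The first [1, Theorem 5] lifts characterisations of domain queries to *safe* path queries with $\bigcirc,\Diamond,\Diamond_r$. The second [1, Theorem 6] uses split-partners to characterise *peerless* path queries with $\mathsf U$. For $\mathcal{ALCHI}$-ontologies, both give characterisations of exponential size.

As explained in [2, Section 5], these theorems use the *epistemic* semantics: one computes the certain answers at each moment and evaluates the temporal operators over them. Under the *classical* semantics, used for example in [6], the whole query must hold in every temporal model. The two agree for Horn ontologies. We ask how much of [1, 2] survives classically when the ontology is not Horn.

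**Lower bound.** Our main result, Theorem 8, gives path $\mathsf U$-queries of size $O(n^3)$ whose classical characterisations wrt $\{A\sqsubseteq T\sqcup F\}$ need at least $(2^n-1)!$ time points. These queries are not peerless. They can be made peerless with a fixed $\mathcal{ALC}$-ontology and one rigid concept name (Corollary 9).

**Upper bounds.** For $\mathcal{ALCHI}$, every satisfiable path $\mathsf U$-query has a doubly exponential classical characterisation and an exponential epistemic one, whether or not it is peerless. Exponential size also suffices classically for the class of path queries with $\bigcirc$ and $\Diamond$ only (Theorem 10). So the second exponential needs both $\mathsf U$ and the classical semantics.

**Failure of transfer.** Neither transfer theorem holds classically, even with no bound on size (Theorems 4 and 5).

**Related work.** The published lower bounds that we know of for temporal path queries are at most exponential. Recent work on characterising LTL-formulas [7] and on fitting temporal path queries [8] has no ontologies. We borrow the automaton view of $\mathsf U$-queries from [3], the structure of types from [9, 2], and the use of a covering axiom to force a $T$–$F$ edge on a path from [10]. Describing computations by forbidden patterns goes back to [11].

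The new ingredient is a device that lets one extra loop in a query be detected only through a word avoiding given patterns. It also shows that equivalence of chain regular expressions is PSpace-complete (Corollary 12). Martens, Neven and Schwentick [12] proved this for inclusion and left equivalence open.

## 2. Non-temporal Case

ELIQs and ELQs are $\mathcal{ELI}$- and $\mathcal{EL}$-concepts, and a superscript $\sigma$ restricts them to a finite signature $\sigma$. Interpretations are countable and use standard names. Queries are evaluated at a fixed individual $o$. A *slice* is a model of the ontology $\mathcal O$ containing $o$. The tree-shaped data instance of an ELIQ $s$, with root $o$, is denoted by $\hat s$.

We use the following result on split-partners [2, Theorem 3].

**(SP)** Let $\mathcal O$ be an $\mathcal{ALCHI}$-ontology in $\sigma$ and $\Theta\subseteq\mathrm{ELIQ}^\sigma\cup\{\bot\}$ finite. There is an exponential-size set $\mathcal S(\Theta)$ of data instances such that $r\in\mathrm{ELIQ}^\sigma\cup\{\bot\}$ is entailed wrt $\mathcal O$ by some member of $\mathcal S(\Theta)$ iff $r\not\models_{\mathcal O}\theta$ for all $\theta\in\Theta$.

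We also need a standard variant for models.

**Lemma 1.** *For $\mathcal O$ and $\Theta$ as in (SP), there is an exponential-size set $\mathbf H$ of finite slices with the following property. For every slice $\mathcal I$, some $\mathcal H\in\mathbf H$ satisfies the same members of $\Theta$ as $\mathcal I$ and all $\sigma$-ELIQs that $\mathcal I$ satisfies.*

*Proof.* The type of an element in a model of $\mathcal O$ records which concept names in $\sigma$ and which subconcepts of $\mathcal O$ and $\Theta$ it satisfies. Form a structure on the types. Put $t$ in a concept name $A$ if $A\in t$. Put $(t,t')$ in a role $R$ if some model of $\mathcal O$ has an $R$-edge between elements of types $t$ and $t'$.

By induction on concepts, $t$ has type $t$ in this structure. Role inclusions are inherited, so it is a model of $\mathcal O$. Every model of $\mathcal O$ maps to it by the $\sigma$-homomorphism sending elements to their types. Let $\mathbf H$ contain one copy of it for each choice of $o$. ∎

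Now let $\mathcal O_{\rm cov}=\{A\sqsubseteq T\sqcup F\}$ and fix $n\ge1$. Put $B_0=A\sqcap F$, $B_1=A\sqcap T$ and $B_*=A$. For $1\le k\le 2n+1$ and $b\in\{0,1,*\}$, let

$$\lambda_{k,b}=\exists R^k.(T\sqcap\exists R.F\sqcap\exists S.B_b),\qquad P_{k,b}=\exists R.(F\sqcap\lambda_{k,b}).$$

The $P_{k,b}$ with $b\in\{0,1\}$ are called *literals*. Let $\Lambda$ be the conjunction of all $\lambda_{k,b}$ with $b\in\{0,1\}$, and put

$$p=\exists R.(B_0\sqcap\Lambda),\qquad a=\exists R.(B_1\sqcap\Lambda),\qquad e=\exists R.(B_*\sqcap\Lambda).$$

For $c\in\{0,1\}^{2n}$, let $\gamma_c=\exists R.(F\sqcap\exists R.(T\sqcap\delta_1))$, where

$$\delta_k=A\sqcap\exists S.B_{1-c_k}\sqcap\exists R.\delta_{k+1}\quad(k\le 2n),\qquad \delta_{2n+1}=F.$$

The *profile* of a slice is the set of those queries among $a$, $p$ and the literals that it satisfies.

**Lemma 2.** *(i) In every slice of $\mathcal O_{\rm cov}$:*

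- *$p$ implies all literals;*
- *$e$ holds iff $a$ or $p$ does, and $P_{k,*}$ holds iff $P_{k,0}$ or $P_{k,1}$ does;*
- *$\gamma_c$ implies $P_{k,1-c_k}$ for some $k\le 2n$.*

*(ii) Some slice satisfies $p$ but not $a$. Moreover, let $Y$ consist of literals and possibly $a$. Some slice with profile $Y$ satisfies every $\gamma_c$ for which $Y$ contains a literal $P_{k,1-c_k}$ with $k\le 2n$.*

*Proof.* (i) The first two items are immediate. For the third, let $y_1,\dots,y_{2n+1}$ be the witnesses of $\delta_1,\dots,\delta_{2n+1}$. As $y_1\in T$, there is a largest $k\le2n$ with $y_k\in T$. Then $y_{k+1}\in F$, which gives $P_{k,1-c_k}$.

(ii) The trees $\hat p$, $\hat a$ and $\hat P_{k,b}$ with $b\in\{0,1\}$ are models of $\mathcal O_{\rm cov}$. The first refutes $a$, and the others have profiles $\{a\}$ and $\{P_{k,b}\}$. For any $k\le 2n$, extend $\hat\gamma_c$ by putting $y_1,\dots,y_k$ in $T$ and $y_{k+1},\dots,y_{2n}$ in $F$. This gives a model with profile $\{P_{k,1-c_k}\}$.

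Every query in a profile has the form $\exists R.C$ for an $\mathcal{EL}$-concept $C$. So gluing such trees at their roots takes the union of their profiles, and the claim follows. ∎

## 3. Temporalisation

A *temporal data instance* is a sequence $\mathcal D=\mathcal A_0,\dots,\mathcal A_m$ of data instances. Each index is a *time point*. A *temporal model* is a sequence $\mathcal I_0,\mathcal I_1,\dots$ of slices with a common domain. It is a model of $\mathcal D$ if $\mathcal I_t\models\mathcal A_t$ for $t\le m$. All our ontologies are preserved under taking disjoint copies of one model, so any sequence of slices can be put on a common domain.

Queries are evaluated at time 0. The operators $\bigcirc$, $\Diamond$ and $\mathsf U$ are strict, and $\Diamond_r$ means 'now or later'.

We call $\mathcal D$ *classically positive* for $q$ if all its temporal models satisfy $q$. It is *epistemically positive* if $q$ holds when each domain query $r$ is made true at exactly those $t$ with $\mathcal O,\mathcal A_t\models r(o)$. Here $\mathcal A_t$ is empty for $t>m$, and unsatisfiable instances count as positive. By monotonicity, epistemically positive instances are classically positive.

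Under either semantics, two queries are *equivalent* if they have the same positive instances. A finite example set $(E^+,E^-)$ *uniquely characterises* $q$ within a class if $q$ fits it and every fitting query in the class is equivalent to $q$. Its size is the total size of its instances.

The class $LTL^{\mathsf U}_p(\mathcal Q)$ consists of the queries

$$r_0\wedge(l_1\,\mathsf U\,(r_1\wedge\dots(l_n\,\mathsf U\,r_n)\dots)),\qquad r_i\in\mathcal Q,\quad l_i\in\mathcal Q\cup\{\bot\}.$$

Such a query is *peerless* if, for each $i\ge 1$, neither of $l_i,r_i$ entails the other wrt $\mathcal O$. The subclass $LTL_p^{\bigcirc\Diamond}(\mathcal Q)$ has all $l_i\in\{\bot,\top\}$.

As in [3], we write the query as the *chain* $r_0l_1^*r_1\cdots l_n^*r_n$ and omit factors $\bot^*$. A chain is an automaton whose states lie on a line and are numbered from 0. Its unstarred *labels* mark the *edges*, and its starred labels mark the *loops*. A temporal model satisfies the query iff some run on its slices reaches the last state. A state is *active* after a word if some run on that word ends there.

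**Lemma 3.** *Let $\mathcal O$ be in $\mathcal{ALCHI}$. Suppose an accepting run of $q$ on a temporal model $\mathfrak M$ uses the labels $s_0,\dots,s_m$. Then $\hat s_0,\dots,\hat s_m$ is classically positive for $q$, and classically negative for every temporal query over ELIQs that $\mathfrak M$ refutes.*

*Proof.* The first claim is clear. For the second, take for each $t\le m$ a homomorphism from $\hat s_t$ to $\mathcal I_t$ that fixes $o$. Add each other individual to $\mathcal I_t$ as a twin of its image, with the same concept names and edges. This preserves $\mathcal O$ and the ELIQs true at $o$, and yields a model of the instance. ∎

We first show that the two transfer theorems fail classically. Safety excludes proper conjunctions without a $\bigcirc$-neighbour. So the query below is safe, and [1, Theorem 5] gives it an epistemic characterisation.

**Theorem 4.** *Let $\mathcal O=\{\top\sqsubseteq A\sqcup C,\ \top\sqsubseteq B\sqcup C\}$. Under the classical semantics, $q=\Diamond(A\wedge B\wedge\bigcirc C)$ has no unique characterisation wrt $\mathcal O$ within the path queries built from conjunctions of $A,B,C$ using $\bigcirc,\Diamond,\Diamond_r$.*

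*Proof.* We adapt the alternation argument of [3]. Let

$$q_k=\Diamond(A\wedge\Diamond_r(B\wedge\Diamond_r(A\wedge\dots\Diamond_r(B\wedge\Diamond C)\dots)))$$

have $k$ pairs $A,B$. Then $q$ implies $q_k$. The instance $\{C\},(\{A,C\},\{B,C\})^k,\{C\}$ is positive for $q_k$ and negative for $q$.

Let $\mathcal A_0,\dots,\mathcal A_m$ be negative for $q$, with refuting model $\mathfrak M$, and let $2k>m$. It suffices to show that this instance is negative for $q_k$.

Suppose $A\wedge B$ holds in $\mathfrak M$ at some $t\in[1,m]$, and take the least such $t$. Then $C$ never holds after $t$: its first occurrence would directly follow a moment with $A\wedge B$. A match of $q_k$ would therefore put its $2k$ alternating atoms at distinct moments of $[1,t-1]$, which is impossible.

Otherwise, replace the slices after $m$ by slices where only $C$ holds. A match would put the $2k$ atoms at distinct moments of $[1,m]$, which is again impossible. ∎

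The hypotheses of [1, Theorem 6] are containment reduction and general split-partners. Both depend only on satisfiability and on certain answers to CQs. The next proof hides a disjunction from all CQs.

**Theorem 5.** *There is a first-order ontology $\mathcal O_1$ in $\sigma=\{A,B,C,R\}$ that admits containment reduction and has exponential-size general split-partners within $\mathrm{ELIQ}^\sigma$, but wrt which the peerless query $q=A\,\mathsf U\,C$ has no classical unique characterisation within $LTL_p^{\mathsf U}(\mathrm{ELQ}^\sigma)$.*

*Proof.* Let $\alpha$ be $A\sqsubseteq B\sqcap\exists R.A$ and let $\varphi_1$ be $\top\sqsubseteq A\sqcup C$. Let $\varphi_2$ say that $A$ and $C$ are empty, $R$ is functional, and no element of $B$ has an $R$-successor. Put $\mathcal O_0=\{\alpha,\varphi_1\}$ and $\mathcal O_1=\{\alpha,\varphi_1\vee\varphi_2\}$. All data instances and CQs are satisfiable wrt both.

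We claim that the two ontologies give the same certain answers to CQs. One direction follows from $\mathcal O_0\models\mathcal O_1$. Conversely, let $\mathcal O_0,\mathcal A\models r(o)$. If $\mathcal A$ mentions $A$ or $C$, it has the same models under both ontologies. Otherwise, consider two $\mathcal O_0$-models of $\mathcal A$:

- The structure with $C$ empty and all other predicates total shows that $r$ does not mention $C$.
- The structure $\mathcal A$ with $C$ made total then shows that $r$ maps into $\mathcal A$.

Hence $\mathcal O_1,\mathcal A\models r(o)$. So $\mathcal O_1$ inherits both hypotheses from the $\mathcal{ALC}$-ontology $\mathcal O_0$ [2, Lemma 1 and Theorem 3]. The same two structures show that $q$ is peerless.

Let $q_k=(\exists R^k.B)\,\mathsf U\,C$. By $\alpha$, $q$ implies $q_k$. They are separated by the instance with an $R$-path of length $k$ from $o$ to $B$ at time 1, and $C(o)$ at time 2.

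Suppose a temporal model refutes $q$ and satisfies some $q_k$. Let $t\ge1$ be the first moment with $C$. At some $t'\in[1,t-1]$, neither $A$ nor $C$ holds at $o$, so $\mathcal I_{t'}\models\varphi_2$. Every $q_j$ true in the model needs $\exists R^j.B$ at $t'$, and $\varphi_2$ allows this for at most one $j$. Each negative example therefore excludes at most one of the infinitely many $q_k$. ∎

## 4. A Doubly Exponential Lower Bound

We first work with chains over an arbitrary alphabet $\Gamma$, whose labels are subsets of $\Gamma$. A *pattern* is a nonempty sequence of labels. It *matches* a word of the same length if each letter lies in the corresponding label.

Fix patterns $\pi_1,\dots,\pi_m$ with $m\ge2$, and labels $a,p,z,\mathit{go},\mathit{stop},X$ such that

$$p\subseteq z\subseteq \mathit{go},\qquad X\subseteq a\cap \mathit{go},\qquad p\text{ is contained in every label of every }\pi_j.\tag{1}$$

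Put $e=a\cup p$ and $y=e\cap(\mathit{go}\cup \mathit{stop})$. Let $M=\sum_j(|\pi_j|+1)$, $h=2M+2$ and $w=h+1$. Define

$$\mathsf C(X)=\Gamma^*p\cdot\prod_{j=1}^m(\mathit{go}^*\,\pi_j\,e^*p)\cdot p^Mz\cdot X^*y\cdot p^*a\cdot a^*p\,(a^*e)^{h-1}p.$$

The $j$th factor of the product has a *start* state with loop $\mathit{go}$ and a *trap* state with loop $e$. The states are as follows.

| states | loop | outgoing edge |
|---|---|---|
| $0$ | $\Gamma$ | $p$ |
| $1,\dots,M$ | $\mathit{go}$ at starts, $e$ at traps | pattern labels; $p$ at traps |
| $M+1,\dots,2M$ | none | $p$ |
| $h-1$ | none | $z$ |
| $h$ | $X$ | $y$ |
| $w$ | $p$ | $a$ |
| $w+1$ | $a$ | $p$ |
| $w+2,\dots,w+h$ | $a$ | $e$ |
| $w+h+1$ | none | $p$ |

The last state is $f=w+h+2$. By (1), every edge leaving a state $\le h$ contains $p$.

The idea is that a run using the loop $X$ sends a run of $\mathsf C(\emptyset)$ ahead of itself. It can get rid of that run only by waiting at $w$ for many $p$-letters. The wait lets runs left in the traps catch up, so no pattern may have been matched.

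A *block* is a word $s_0s_1\cdots s_{k+1}$ with $k\ge1$, $s_0\in z$, $s_1,\dots,s_k\in X$ and $s_{k+1}\in \mathit{stop}$, no factor of which is matched by a pattern.

**Lemma 6.** *If a finite or infinite word has a prefix in $\mathsf C(X)$ but none in $\mathsf C(\emptyset)$, then it contains a block.*

*Proof.* Let $\rho$ be an accepting run of $\mathsf C(X)$. Throughout, 'active' refers to $\mathsf C(\emptyset)$. The run $\rho$ must use the loop at $h$. Let it read $s_0$ on the edge $z$, then $s_1,\dots,s_k$ on that loop, then $s_{k+1}$ on the edge $y$, and then $d\ge0$ letters on the loop at $w$. From $w$ onwards it is a run of $\mathsf C(\emptyset)$. Hence:

$(*)$ Once $\rho$ has entered $w$, its current state is never active. The state $f$ is never active.

*Step 1: $w+1$ or $w+2$ is active after $s_{k+1}$.* The state $h$ is active after $s_0$. As $X\subseteq y$, the state $w$ is active after $s_1$.

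If $k=1$, then $s_2\notin p$ by $(*)$. So $s_2\in a$, and $w+1$ becomes active. If $k\ge2$, then $w+1$ is active after $s_k$, because $X\subseteq a$. The claim then follows from $s_{k+1}\in a\cup p$.

*Step 2: $d\ge h-1$.* Suppose $d\le h-2$. By Step 1, some $u\in[w+1,w+h]$ is active after the $d$ letters. Next, $\rho$ reads a letter in $a$ and enters $w+1$. This letter keeps $u$ active, so $u\ge w+2$ by $(*)$. Therefore $u+1$ becomes active as well.

The run $\rho$ has at least $h+1$ letters left to read. All of them are in $e$, and the last is in $p$. While $u<w+h$, each letter moves the active pair $u,u+1$ one step forward. So $w+h$ and $w+h+1$ are both active after at most $h-2$ letters. From then on, a letter in $a$ keeps both active, and a letter in $p$ activates $f$. This contradicts $(*)$.

*Step 3: no state in $[2,h]$ is active after $s_{k+1}$.* We have $d\ge h-1=w-2$. From such a state, the $d$ letters in $p$ would lead to $w$ and stay there, contrary to $(*)$.

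*Step 4: $s_0\cdots s_{k+1}$ is a block.* State 0 is always active, and the $M$ letters before $s_0$ are in $p$. So all of $0,\dots,M$ are active just before $s_0$. As $s_0,\dots,s_k\in \mathit{go}$, all start states are active before each of $s_0,\dots,s_{k+1}$.

Step 3, applied to the second start state, gives $s_{k+1}\notin \mathit{go}$. Hence $s_{k+1}\in \mathit{stop}$. If $\pi_j$ matched a factor of $s_0\cdots s_{k+1}$, the $j$th trap would become active. It would still be active after $s_{k+1}$, because $s_1,\dots,s_{k+1}\in e$. This contradicts Step 3. ∎

Call a block *clean* if:

- $s_0\notin e$, $s_1,\dots,s_{k+1}\in a\setminus p$ and $s_{k+1}\notin \mathit{go}$;
- in each pattern, $s_0$ belongs at most to the first label and $s_{k+1}$ at most to the last.

**Lemma 7.** *Let $s_0\cdots s_{k+1}$ be a clean block and $\mathbf p\in p\setminus a$. Then*

$$\mathbf p^{h-1}\,s_0\cdots s_{k+1}\,\mathbf p^{h}\,s_1\,\mathbf p^{h+1}$$

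*is in $\mathsf C(X)$ and has no prefix in $\mathsf C(\emptyset)$.*

*Proof.* An accepting run of $\mathsf C(X)$ reads $s_1,\dots,s_k$ on the loop at $h$, the factor $\mathbf p^h$ on the loop at $w$, and all other letters on edges.

Now consider $\mathsf C(\emptyset)$. Before the block, only states below $h$ are active. No letter of the block is in $p$, so no edge labelled $p$ is taken during it.

The letter $s_0$ ends all runs in traps, in the interior of a pattern, and in $M+1,\dots,2M$. No trap is entered during the block, since no pattern matches. The letter $s_{k+1}$ ends all remaining runs in $1,\dots,M$. The run in $h-1$ moves to $h$, $w$ and $w+1$, and stays there. So only $0$ and $w+1$ are active after the block.

After $\mathbf p^h$, the active states lie in $[0,h]\cup\{w+h+1\}$. The letter $s_1\notin p$ ends the run in $w+h+1$ and leaves only states $\le w$ active. The remaining $h+1$ letters cannot reach $f=w+h+2$. ∎

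**Theorem 8.** *Let $\sigma=\{A,T,F,R,S\}$. For every $n\ge1$, there is a satisfiable $q_n\in LTL_p^{\mathsf U}(\mathrm{ELQ}^\sigma)$ of temporal depth $O(n)$ and size $O(n^3)$ with the following property. Under the classical semantics, the negative examples in any unique characterisation of $q_n$ wrt $\{A\sqsubseteq T\sqcup F\}$ within $LTL_p^{\mathsf U}(\mathrm{ELQ}^\sigma)$ have at least $(2^n-1)!$ time points in total.*

*Proof.* Let $\Gamma$ consist of the slices of $\mathcal O_{\rm cov}$, and identify each ELQ with the set of slices satisfying it. Take $a$ and $p$ from Section 2. For $1\le i\le n$, put

$$\mathit{cur}_{i,b}=P_{i,b},\qquad \mathit{nxt}_{i,b}=P_{n+i,b},\qquad \mathit{go}=P_{2n+1,1},\qquad \mathit{stop}=P_{2n+1,0},$$

and let $z=\mathit{go}\wedge\bigwedge_i \mathit{nxt}_{i,0}$. For each $i$, take three patterns of length two:

$$\mathit{nxt}_{i,0}\ \mathit{cur}_{i,1},\qquad \mathit{nxt}_{i,1}\ \mathit{cur}_{i,0},\qquad \mathit{nxt}_{i,0}\ \mathit{stop}.$$

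Let $N=2^n$. A *tour* is an enumeration $v_1,\dots,v_N$ of $\{0,1\}^n$ with $v_1=0^n$ and $v_N=1^n$. We identify it with its set of arcs $W=\{v_tv_{t+1}\mid t<N\}\subseteq\{0,1\}^{2n}$. There are $(N-2)!$ tours. Put

$$X_W=a\wedge \mathit{go}\wedge\bigwedge_{k\le2n}P_{k,*}\wedge\bigwedge_{c\notin W}\gamma_c .$$

By Lemma 2(i), condition (1) holds, and the labels $e$ and $y$ are defined by the ELQs $e$ and $e\wedge P_{2n+1,*}$. So we obtain path queries

$$q_n=\top\cdot\mathsf C(\emptyset),\qquad q_W=\top\cdot\mathsf C(X_W),$$

where the initial $\top$ reads time 0. The query $q_n$ is satisfiable and has $O(n)$ labels of size $O(n^2)$. It implies every $q_W$, which only has one more loop.

*Claim 1: $q_W$ is not equivalent to $q_n$.* By Lemma 2(ii), there are slices with these profiles:

- $s_0$ with profile $\{\mathit{go}\}\cup\{\mathit{nxt}_{i,0}\mid i\le n\}$;
- $s_t$, for $1\le t<N$, with profile $\{a,\mathit{go}\}\cup\{P_{k,c_k}\mid k\le2n\}$, where $c=v_tv_{t+1}$;
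- $s_N$ with profile $\{a,\mathit{stop}\}$.

Every string outside $W$ differs from $v_tv_{t+1}$ in some position. So the same lemma lets us choose $s_1,\dots,s_{N-1}$ to satisfy $X_W$. These slices form a clean block.

Take the word of Lemma 7. Put one empty slice before it and infinitely many after it. Empty slices satisfy no edge label of $\mathsf C(\emptyset)$, so this model satisfies $q_W$ and refutes $q_n$. Lemma 3 gives a separating instance.

Say that a slice *has code* $c\in\{0,1\}^{2n}$ if, for every $k\le2n$, it satisfies $P_{k,c_k}$ and not $P_{k,1-c_k}$.

*Claim 2: a model that satisfies $q_W$ and refutes $q_n$ has $N-1$ consecutive slices with codes $v_1v_2,\dots,v_{N-1}v_N$.* By Lemma 6, it contains a block $s_0\cdots s_{k+1}$. Fix $i$. Each of $s_0,\dots,s_k$ satisfies some $\mathit{nxt}_{i,b}$, and each of $s_1,\dots,s_k$ satisfies some $\mathit{cur}_{i,b}$.

For $t<k$, the first two patterns ensure that $s_t$ satisfies $\mathit{nxt}_{i,b}$ for exactly one $b$, and that $s_{t+1}$ satisfies $\mathit{cur}_{i,b}$ for this $b$ only. The third pattern ensures that $s_k$ does not satisfy $\mathit{nxt}_{i,0}$.

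Thus $s_1,\dots,s_k$ have codes $u_1u_2,\dots,u_ku_{k+1}$ with $u_1=0^n$ and $u_{k+1}=1^n$. By Lemma 2(i), a slice with code $c$ refutes $\gamma_c$, so all these codes lie in $W$. The only walk from $0^n$ to $1^n$ along arcs of $W$ is the tour itself. This proves Claim 2.

Now let $(E^+,E^-)$ characterise $q_n$. For each $\mathcal D\in E^-$, fix a model $\mathfrak M_{\mathcal D}$ of $\mathcal D$ that refutes $q_n$. By monotonicity, we may take all its slices after the end of $\mathcal D$ to be empty.

Every $q_W$ fits $E^+$. So, by Claim 1, some $\mathcal D\in E^-$ is positive for $q_W$. By Claim 2, an interval of $N-1$ time points of $\mathcal D$ spells out $W$ in $\mathfrak M_{\mathcal D}$.

In such an interval, only the first code begins with $0^n$. Two overlapping intervals in the same model therefore coincide and spell out the same tour. Hence $E^-$ has at least $(N-1)\cdot(N-2)!=(N-1)!$ time points. ∎

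A concept name is *rigid* if temporal models must interpret it in the same way at all times [6].

**Corollary 9.** *There is a fixed $\mathcal{ALC}$-ontology with one rigid concept name for which the lower bound of Theorem 8, over a fixed larger signature, holds for peerless queries.*

*Proof.* Take fresh names $G,K,L$ with $G$ rigid, and extend $\mathcal O_{\rm cov}$ by

$$G\sqsubseteq A\sqcap T\sqcap F\sqcap\exists R.G\sqcap\exists S.G,\qquad \neg G\sqsubseteq K\sqcap L.$$

In $q_n$ and $q_W$, replace each $r_i$ with $i\ge1$ by $r_i\wedge K$, each $l_i\neq\bot$ by $l_i\wedge L$, and each $l_i=\bot$ by $G\wedge L$. Call the results $\tilde q_n$ and $\tilde q_W$. The name $G$ entails every ELQ over $\{A,T,F,R,S\}$. So the instances $\{G(o),K(o)\}$ and $\{G(o),L(o)\}$ show that $\tilde q_n$ is peerless.

In models with $o\in G$, the queries $\tilde q_n$ and $\tilde q_W$ agree. In models with $o\notin G$, they agree with $q_n$ and $q_W$, respectively. Hence $\tilde q_n$ implies $\tilde q_W$. Claim 1 carries over by making $G$ empty and $K,L$ total.

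If a negative example for $\tilde q_n$ is positive for some $\tilde q_W$, its refuting model has $o\notin G$. Replace the slices after the end of the data as follows. Elements of $G$ get $A,T,F$ and $R$- and $S$-loops, and all other elements get only $K,L$. At $o$, these slices act as the empty slices did, and the counting argument applies unchanged. ∎

## 5. Upper Bounds

From now on there are no rigid names.

**Theorem 10.** *Let $\mathcal O$ be an $\mathcal{ALCHI}$-ontology in $\sigma$, and let $q\in LTL_p^{\mathsf U}(\mathrm{ELIQ}^\sigma)$ be satisfiable wrt $\mathcal O$. Measured in $|\mathcal O|+|q|+|\sigma|$, the query $q$ has a unique characterisation wrt $\mathcal O$:*

*(i) of doubly exponential size within $LTL_p^{\mathsf U}(\mathrm{ELIQ}^\sigma)$, under the classical semantics;*

*(ii) of exponential size within $LTL_p^{\bigcirc\Diamond}(\mathrm{ELIQ}^\sigma)$, under the classical semantics, if $q$ belongs to this class;*

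*(iii) of exponential size within $LTL_p^{\mathsf U}(\mathrm{ELIQ}^\sigma)$, under the epistemic semantics.*

*Proof.* Let $q=r_0l_1^*r_1\cdots l_n^*r_n$. In each case, we find a family of instances of the stated size that separates $q$ from every inequivalent $q'$ in the class. Labelling this family according to $q$ gives the characterisation.

Since $l\,\mathsf U\,\top\equiv\top$, we may assume that $q'$ has depth 0 or that some slice refutes its last label. Suppose $q'$ has depth greater than $n$. Then $\hat r_0,\dots,\hat r_n$ is positive for $q$ and negative for $q'$ under both semantics: continue any model of it by slices refuting that label. We include this instance and assume from now on that $q'$ has depth at most $n$.

(i) Some temporal model satisfies one of the two queries and refutes the other. Fix an accepting run of the satisfied query. Annotate each moment of the run with its state and with the set of active states of the refuted query. Cutting out the slices between two equal annotations preserves both truth values. So we may assume that the run reads at most $\ell=(n+2)2^{n+2}$ slices.

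If $q$ is the satisfied query, Lemma 3 gives a separating instance

$$\hat r_0\,\hat l_1^{\,k_1}\,\hat r_1\cdots\hat l_n^{\,k_n}\,\hat r_n\tag{2}$$

with all $k_i\le\ell$. These instances have exponential total size.

If $q'$ is the satisfied query, apply Lemma 1 to the labels of $q$. Replace each slice read by the run with the corresponding member of $\mathbf H$. The new model still refutes $q$. Regard its replaced initial segment as a data instance. This instance is negative for $q$. It is positive for $q'$, because each replacement entails the label of $q'$ used at that moment. There are doubly exponentially many words of length at most $\ell$ over $\mathbf H$, which proves (i).

(ii) Only the last case needs improvement. Consider the pairs $Z,Z'$ of sets of states of $q$ such that some word over $\mathbf H$ changes the active set from $Z$ to $Z'$. For each pair, fix a shortest such word. Its length is below $2^{n+2}$.

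Every loop of $q'$ is labelled $\top$. So we may replace each maximal stretch read on a loop by the fixed word with the same effect on the active set. The resulting separating instance is determined by at most $n+1$ members of $\mathbf H$ and at most $n$ pairs $Z,Z'$. There are exponentially many such instances, each of exponential size.

(iii) This extends the ontology-free propositional bound of [3, Corollary 10]. Take a separating instance and an accepting run of the satisfied query, with labels $s_0,\dots,s_m$. The instance $\hat s_0,\dots,\hat s_m$ also separates the queries: it admits the same run and entails no additional ELIQ at any moment.

In a chain with at most $n+1$ edges, every path of length at least $n+2$ contains a loop, which can be repeated or deleted. So the active set stops changing after $n+2$ repetitions of one letter. We may therefore assume that the run uses each loop at most $n+2$ times.

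If $q$ is the satisfied query, the instance has the form (2). Otherwise, consider each label $s$ of $q'$ used in the run. Let $\Theta_s$ consist of $\bot$ and the labels of $q$ that $s$ does not entail. By (SP), some member of $\mathcal S(\Theta_s)$ entails $s$, and it entails nothing in $\Theta_s$. Substitute it for $\hat s$ throughout.

The result is positive for $q'$ and negative for $q$. It is determined by at most $n$ loop counts, each at most $n+2$, and by at most $2n+1$ members of an exponential-size set that does not depend on $q'$. ∎

## 6. Learning and Equivalence

**Corollary 11.** *Suppose a deterministic algorithm learns the satisfiable queries in $LTL_p^{\mathsf U}(\mathrm{ELQ}^\sigma)$ wrt $\mathcal O_{\rm cov}$ from membership queries, under the classical semantics and with $\sigma$ as in Theorem 8. On target $q_n$, its membership queries have at least $(2^n-1)!$ time points in total. This holds even if it is given a positive example and the temporal depth of the target.*

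*Proof.* Each $q_W$ has the same depth as $q_n$ and fits all its positive examples. To distinguish the two, the learner must ask about an instance that is negative for $q_n$ and positive for $q_W$. The count in Theorem 8 applies to these instances. ∎

The device of Section 4 also applies to ordinary regular expressions. By a *chain regular expression* we mean a concatenation of factors $(x_1+\dots+x_k)$ and $(x_1+\dots+x_k)^*$, where the $x_i$ are letters.

**Corollary 12.** *Equivalence of chain regular expressions is PSpace-complete, already over some fixed alphabet.*

*Proof.* The upper bound holds for all regular expressions. For hardness, fix a deterministic polynomial-space machine with a PSpace-complete language. In the usual way, write its computation on a given input as an infinite string $c_1c_2\cdots$ over a fixed alphabet $\Delta$, with configurations of length $L$. The input determines $c_1,\dots,c_{L+1}$, and $c_{t+L}=g(c_{t-1},c_t,c_{t+1})$ for $t\ge2$ and a fixed function $g$. The machine accepts iff some $c_t$ lies in a fixed set $\mathit{Acc}\subseteq\Delta$.

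Let $\Gamma=\Delta\cup\{\mathbf p,\mathbf z,\#\}$ and put

$$p=\{\mathbf p\},\quad z=\{\mathbf p,\mathbf z\},\quad \mathit{go}=\Delta\cup z,\quad \mathit{stop}=\{\#\},\quad a=\Delta\cup\{\#\},\quad X=\Delta.$$

Take the following patterns, and add $\mathbf p$ to each of their labels:

- $\mathbf z\,\Delta^{t-1}(\Delta\setminus\{c_t\})$, for $1\le t\le L+1$;
- $x\,x'x''\Delta^{L-2}(\Delta\setminus\{g(x,x',x'')\})$, for $x,x',x''\in\Delta$;
- $(\Delta\setminus\mathit{Acc})\,\#$.

Condition (1) holds. A block beginning with $\mathbf p$ remains a block when this letter is changed to $\mathbf z$. For $u\in\Delta^+$, the word $\mathbf zu\#$ is a block iff $u$ is a prefix of the computation ending in $\mathit{Acc}$, and every such block is clean.

By Lemmas 6 and 7, the machine accepts iff $\mathsf C(\emptyset)\Gamma^*$ and $\mathsf C(\Delta)\Gamma^*$ are inequivalent. Both expressions can be constructed in polynomial time. ∎

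## 7. Outlook

One case remains open: whether peerless queries have exponential classical characterisations wrt $\mathcal{ALCHI}$-ontologies without rigid names. Theorem 5 uses an ontology outside $\mathcal{ALCHI}$, the queries of Theorem 8 are not peerless, and Corollary 9 uses a rigid name. For this case we have only the doubly exponential upper bound. In view of Theorem 4, it would also be useful to find a condition that replaces safety under the classical semantics.
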